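\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{examp}[thm]{Example}

\newcommand{\er}{\mathrm{er}}
\newcommand{\vcl}{\mathrm{vcl}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{A Sharp Trichotomy for Universal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How low can a learning curve be pushed when the data distribution is unknown but fixed? Bousquet, Hanneke, Moran, van Handel and Yehudayoff showed that the optimal rate of any concept class is exponential, linear, or arbitrarily slow. Later work related the constant in the linear rate to the VCL dimension $d$, with a gap of a factor $800$ between the upper and lower bounds.

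We sharpen the trichotomy in three ways. First, for $d\ge1$ the optimal constant lies between $\max\{1,d/(2e)\}$ and $d$, and neither of the factors $1/(2e)$ and $1$ can be improved. On countable domains we characterize the constant of every class exactly, by a new kind of infinite tree. For halfspaces in $\R^d$ it equals $d$. Second, we prove lower bounds that hold at all large sample sizes, rather than at infinitely many. Their best possible orders are $1/n$ in the linear case and $(\log n)/n$ in the arbitrarily slow case. Third, we prove an almost sure trichotomy, whose middle case is a law of the iterated logarithm: for every class with a linear rate, the optimal error along a single data sequence is $(\log\log n)/n$, with constant exactly one.
\end{abstract}

\section{Introduction}

A learning curve records the error of an algorithm as it receives more and more examples from one source. The theory of universal learning of Bousquet, Hanneke, Moran, van Handel and Yehudayoff \cite{BHMvHY} classifies the best curves that can be guaranteed for all sources compatible with a concept class. Their main result (Theorems 1.6 and 1.9 there) is that the optimal rate is $e^{-n}$, $1/n$, or arbitrarily slow, according to which infinite trees the class has.

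This leaves three questions about the curve itself. What is the constant in front of $1/n$? The lower bounds hold for infinitely many $n$; how small can the error be at the other sample sizes? And the theorem concerns an average over data sets; what happens along the one data sequence that the learner sees? This paper addresses all three.

\subsection{The learning problem}

We keep the setting of \cite{BHMvHY}. The domain $\X$ is a Polish space. The nonempty concept class $\H\subseteq\{0,1\}^\X$ is \textbf{measurable}: $\H=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $\mathsf h$. For a distribution $P$ on $\X\times\{0,1\}$, put $\er(h)=P\{(x,y):h(x)\ne y\}$, and call $P$ \textbf{realizable} if $\inf_{h\in\H}\er(h)=0$. A finite collection of labelled examples is \textbf{consistent} if some $h\in\H$ agrees with all of them.

The data form one i.i.d.\ sequence $Z_1,Z_2,\ldots$ with law $P$. A \textbf{learning algorithm} outputs $\hat h_n(x)=H_n(Z_1,\ldots,Z_n,U,x)\in\{0,1\}$, where $H_n$ is universally measurable and $U$ is an independent uniform random variable. Thus randomization is allowed, as in \cite{BHMST} and \cite[footnote 1]{BHMvHY}. Logarithms are natural.

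\subsection{Main results}

One definition covers the trees of \cite{BHMvHY} and \cite{BHMST}.

\begin{defn}
Let $\bk=(k_1,k_2,\ldots)$ be positive integers. In an \textbf{infinite $\bk$-tree} for $\H$, each node at level $t\ge1$ carries $k_t$ points of $\X$ and has one outgoing edge for each of their $2^{k_t}$ labelings, and the labelled examples on every finite path from the root are consistent. The choice $k_t\equiv1$ gives an \textbf{infinite Littlestone tree}, and $k_t=t$ gives an \textbf{infinite VCL tree}. The \textbf{VCL dimension} $\vcl(\H)$ is the supremum of those $d$ for which $\H$ has an infinite tree with $k_t\equiv d$, or $0$ if there is none.
\end{defn}

The optimal constant in the linear rate is
\[
\Lambda(\H):=\inf_{\hat h_n}\ \sup_{P\text{ realizable}}\ \limsup_{n\to\infty}\ n\,\E[\er(\hat h_n)].
\]
Our first theorem contains the main theorem of \cite{BHMvHY}. Part (a) is taken from there; the other two parts are strengthened.

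\begin{thm}\label{thm:main}
Let $|\H|\ge3$ and $d=\vcl(\H)$.
\begin{enumerate}[\rm(a)]
\item If $\H$ has no infinite Littlestone tree, its optimal rate is $e^{-n}$. In particular, $\Lambda(\H)=0$.
\item If $\H$ has an infinite Littlestone tree but no infinite VCL tree, then
\[
\max\Big\{1,\frac{d}{2e}\Big\}\le\Lambda(\H)\le d .
\]
A deterministic algorithm achieves $\E[\er(\hat h_n)]\le D/n+O(n^{-2}\log^2n)$ for every realizable $P$, with a finite $D=D(P)\le d$. For every algorithm, some realizable $P$ satisfies
\[
\liminf_{n\to\infty}\ n\,\E[\er(\hat h_n)]\ge\tfrac12 .
\]
\item If $\H$ has an infinite VCL tree, then for every algorithm and every $R(n)\to0$, some realizable $P$ satisfies $\E[\er(\hat h_n)]\ge R(n)$ for infinitely many $n$, and also
\[
\liminf_{n\to\infty}\ \frac{n}{\log n}\,\E[\er(\hat h_n)]\ge\tfrac12 .
\]
\end{enumerate}
\end{thm}

The factors $1/(2e)$ and $1$ are optimal. For every $d\ge1$, Section~\ref{sec:ex} gives two classes of VCL dimension $d$, one with $\Lambda=d$ and one with $\Lambda\le d/(2e)+1$. The order $(\log n)/n$ in (c) is optimal as well: the statement becomes false if $\frac12$ is replaced by any number greater than $1$.

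In particular, the VCL dimension does not determine $\Lambda$. To find the constant exactly, we use trees whose nodes carry small prediction problems instead of shattered sets. For a finite discrete measure $\mu$ on $\X\times\{0,1\}$, let $N_\mu$ be the random multiset in which each example $z$ occurs $\mathrm{Poisson}(\mu\{z\})$ times, independently. A \textbf{rule} is any function $\varphi(N,x)\in[0,1]$ of a finite multiset of examples and a point, interpreted as the probability of predicting $1$. For a finite nonempty set $M$ of finitely supported measures, define
\[
L(\mu,\varphi):=\sum_{(x,y)}\mu\{(x,y)\}\,\E|\varphi(N_\mu,x)-y|,
\qquad
v(M):=\inf_\varphi\max_{\mu\in M}L(\mu,\varphi).
\]
The number $v(M)$ involves only finitely many points, and no sample size.

\begin{defn}
A \textbf{Poisson tree of value $c$} for $\H$ is a rooted tree in which every node has a finite nonzero number of children, with edges labelled by finitely supported measures, such that:
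\begin{itemize}
\item the set $M$ of labels on the edges leaving any node satisfies $v(M)\ge c$;
\item the union of the supports along any finite path from the root is consistent.
\end{itemize}
Let $\kappa(\H)$ be the supremum of those $c\ge0$ for which such a tree exists.
\end{defn}

\begin{thm}\label{thm:exact}
Every class satisfies $\Lambda(\H)\ge\kappa(\H)$. If $\X$ is countable, then $\Lambda(\H)=\kappa(\H)$.
\end{thm}

We do not know whether equality holds on all uncountable domains. Our proofs give it for halfspaces and for all classes of VCL dimension $0$, $1$ or $\infty$.

The last theorem concerns the random sequence $\er(\hat h_n)$ itself, on an arbitrary Polish domain. Here the optimal constant is the same for all classes in the middle case, even those of infinite VCL dimension.

\begin{thm}\label{thm:lil}
For every class $\H$, the following hold.
\begin{enumerate}[\rm(a)]
\item If $\H$ has no infinite Littlestone tree, some algorithm achieves, for every realizable $P$, that almost surely $\er(\hat h_n)=0$ for all large $n$.
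\item If $\H$ has an infinite Littlestone tree but no infinite VCL tree, some algorithm achieves
\[
\limsup_{n\to\infty}\frac{n\,\er(\hat h_n)}{\log\log n}\le1\quad\text{a.s.}
\]
for every realizable $P$. For every algorithm, there is a realizable $P$ under which this $\limsup$ is at least $1$ a.s.
\item If $\H$ has an infinite VCL tree, then for every algorithm and every $R(n)\to0$, there is a realizable $P$ under which almost surely $\er(\hat h_n)\ge R(n)$ for infinitely many $n$.
\end{enumerate}
\end{thm}

\subsection{Technical overview}

\subsubsection{Upper bounds}

The algorithms of \cite{BHMvHY} run a winning strategy of an infinite game on many batches and take a majority vote, which costs a constant factor. We use the ordinal values of the game directly. They give each sample a rank that can only decrease as examples are added. Under a fixed $P$, the rank reaches its essential minimum after a number of examples with exponential tails. So a negligible part of the data reduces the problem to a uniform one, namely learning from samples that preserve the rank. We solve the uniform problem by the one-inclusion graph for Theorem~\ref{thm:main}, by compactness for Theorem~\ref{thm:exact}, and by validation of predictors trained on small random subsamples for Theorem~\ref{thm:lil}.

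\subsubsection{Lower bounds}

If $P$ has a component $\mu/n$, then a sample of size $n$ sees approximately $N_\mu$ from it. A Poisson tree therefore lets us plant a hard finite problem at each of infinitely many scales. For the bounds at all sample sizes, we take a random branch of a tree, as in \cite{BHMvHY}, but spread the mass so thinly that the expected error concentrates as a function of the branch. The Borel--Cantelli lemma then takes the place of Fatou's lemma.

\subsection{Related work}

\subsubsection{Constants in universal rates}

The closest work is by Bousquet, Hanneke, Moran, Shafer and Tolstikhin \cite{BHMST}, who introduced the VCL dimension. They proved a lower bound $\alpha d/n$ for infinitely many $n$ and an upper bound $\beta d/n+Ce^{-cn}$, with $\beta/\alpha=800$, and asked how far the gap can be closed. Our results show that every $\alpha<1/(2e)$ and every $\beta>1$ work, while no $\alpha>1/(2e)$ and no $\beta<1$ does. On countable domains, replacing $d$ by $\kappa$ reduces the gap to $1+\varepsilon$ for any $\varepsilon>0$. Their hard distribution has a marginal that does not depend on the algorithm, a property we do not claim.

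Earlier, Schuurmans \cite{Sch} separated exponential from linear rates for chains, and Antos and Lugosi \cite{AL} proved lower bounds for fixed distributions, with constant approaching $d/2$ for halfspaces and other $d$-parameter classes. The trichotomy has also been extended to multiclass \cite{HMZ} and agnostic \cite{HM} learning. The rate $(\log n)/n$ occurs, for a different reason, in the analysis of empirical risk minimization \cite{HX}.

\subsubsection{Constants in uniform rates}

For VC dimension $d$, the one-inclusion graph algorithm of Haussler, Littlestone and Warmuth \cite{HLW} has expected error at most $d/(n+1)$. Li, Long and Srinivasan \cite{LLS} constructed classes for which this is asymptotically tight, and Long and Long \cite{LL} proved a lower bound $(d-o(1))/n$ for proper learning of halfspaces. In those bounds the distribution may change with $n$. Example~\ref{ex:half} applies to improper algorithms and a fixed distribution.

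\subsubsection{Origins of the methods}

Ordinal game values, their measurability, and the use of the one-inclusion graph on families of patterns come from \cite{BHMvHY}. Our stable samples resemble the locking sequences of Blum and Blum \cite{BB}. Passing from Littlestone trees to thresholds, and then making an algorithm order-invariant by Ramsey's theorem, follows Alon, Livni, Malliaris and Moran \cite{ALMM}. The validation step in Section~\ref{sec:as} is related to confidence boosting \cite{HLW} and to the analysis of stable compression in \cite{BHMZ}. The scale $(\log\log n)/n$ is familiar from the minimum of a uniform sample \cite{RS}.

\section{Examples}\label{sec:ex}

The examples in this section establish the optimality claims made after Theorem~\ref{thm:main}. They rely on results proved below, and are not used in those proofs.

\subsection{The largest constant}

\begin{examp}[Halfspaces]\label{ex:half}
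Let $\H=\{\mathbf 1_{f\ge0}:f\text{ affine on }\R^d\}$. We claim that $\Lambda(\H)=\kappa(\H)=\vcl(\H)=d$. By Theorems~\ref{thm:upper} and \ref{thm:lower}, it suffices to show that $\vcl(\H)\le d\le\kappa(\H)$.

Suppose the halfspaces that agree with one example $(x,y)$ shatter $x_0,\ldots,x_d$. By Radon's theorem these points are affinely independent, so $x=\sum\alpha_ix_i$ with $\sum\alpha_i=1$. Label $x_i$ by $1-y$ if $\alpha_i>0$, and by $y$ otherwise. Any halfspace with these labels assigns $1-y$ to $x$, a contradiction. So no tree with $k_t\equiv d+1$ has a second level, and $\vcl(\H)\le d$.

Next fix affinely independent $a_1,\ldots,a_d\in\R^{d-1}$. For each $\theta\in\R^d$ there is $h_\theta\in\H$ with $h_\theta(a_i,u)=\mathbf 1_{u\ge\theta_i}$ for all $i$ and all $u\in\R$. Given $c<1$, we grow a Poisson tree, keeping at each node a nonempty open box $I_1\times\cdots\times I_d$ of parameters that agree with the path so far. For each $i$, apply Lemma~\ref{lem:ramsey} to $K$ increasing points of $\{a_i\}\times I_i$ to obtain a set $M_i$ with $v(M_i)\ge c$. Label the outgoing edges by the members of $M_1+\cdots+M_d$. The support of each agrees with $h_\theta$ for all $\theta$ in a smaller nonempty open box, so the construction continues. By Lemma~\ref{lem:sum}, the tree has value $cd$.
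\end{examp}

\subsection{Classes of branches}

Given $\bk$, let $\X$ consist of the points of an abstract infinite $\bk$-tree, all distinct. For each infinite branch $\by$, let $h_\by$ label the points on $\by$ as the branch prescribes, and all other points by $0$. Let $\H_\bk$ be the class of all $h_\by$. For $k_t=t$ this is Example 2.8 of \cite{BHMvHY}. Note that a positive example forces the labels of all points in the nodes strictly above it.

For $\eta\in[0,1]$, define a rule $\varphi_\eta(N,x)$ for consistent $N$ as follows. If $x$ occurs in $N$, return its label. Otherwise, let $u(N)$ be the deepest node that contains a positive example of $N$. Return the forced label if $x$ lies in a strict ancestor of $u(N)$, return $\eta$ if $x$ lies in $u(N)$, and return $0$ in all other cases, including when $N$ has no positive example.

\begin{examp}[The smallest constant]
Let $k_t\equiv d$. A shattered set can be labelled all positive, so it lies on one branch. Since a positive example forces the labels above it, the set lies in one node. Hence $\vcl(\H_\bk)=d$. We claim that $\Lambda(\H_\bk)\le d/(2e)+1$. By Theorem~\ref{thm:exact}, it suffices to prove this bound for $L(\mu,\varphi_{1/2})$ whenever $\mu$ has finite support that agrees with some $h_\by$.

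Let $u_t$ be the node of $\by$ at level $t$, and let $b_t$ be the $\mu$-mass of the positive examples at levels $\ge t$. Only the last two cases of the rule incur loss. In the last case, a positive example in $u_t$ is misclassified only if $N_\mu$ has no positive example at levels $\ge t$. This contributes at most
\[
\sum_t(b_t-b_{t+1})e^{-b_t}\le\int_0^\infty e^{-b}\,db=1 .
\]
For the other case, let $z$ be an example in $u_t$. Adding copies of $z$ to $N$ preserves the event $u(N)=u_t$, so by independence $\P\{z\notin N_\mu,\ u(N_\mu)=u_t\}\le e^{-\mu\{z\}}\P\{u(N_\mu)=u_t\}$. As $ae^{-a}\le1/e$, this case contributes at most $\sum_t\frac d{2e}\P\{u(N_\mu)=u_t\}\le\frac d{2e}$.
\end{examp}

\begin{examp}[Arbitrarily slow, but nearly linear infinitely often]
Let $k_t=t$, so that $\H_\bk$ has an infinite VCL tree. Let $\hat h_n$ apply $\varphi_0$ to the data. We claim that \emph{every} realizable $P$ satisfies
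\[
\liminf_{n\to\infty}\frac n{\log n}\,\E[\er(\hat h_n)]\le1 .
\]
The space of branches is compact and $\by\mapsto\er(h_\by)$ is continuous, so $\er(h_\by)=0$ for some $\by$. The algorithm errs only on positive examples that it has not seen. Let $b_t$ be the probability of the positive examples at levels $\ge t$. If some $b_t=0$, there are finitely many positive atoms, and the expected error decays exponentially. Otherwise, note that once a positive example at a level $\ge t$ has been seen, all errors lie at levels $\ge t$. Thus $\E[\er(\hat h_n)]\le b_t+e^{-nb_t}$. For $n=\lceil b_t^{-1}(\log b_t^{-1}+\log\log b_t^{-1})\rceil$ and $t\to\infty$, the right-hand side is $(1+o(1))(\log n)/n$.
\end{examp}

\section{Ranks and stable samples}

This section develops the tool behind all our upper bounds. A \textbf{sample} is a finite sequence of examples. We write $ST$ for concatenation, and $S\subseteq T$ if every example in $S$ occurs in $T$. For $\bx\in\X^k$ and $\by\in\{0,1\}^k$, we write $(\bx,\by)$ for the corresponding sample. Let $S_m=(Z_1,\ldots,Z_m)$.

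\subsection{Rank functions}

\begin{defn}
A \textbf{rank function} is a universally measurable map $r$ on samples, with countably many values, such that $r(S)$ is an ordinal if $S$ is consistent, $r(S)=-1$ otherwise, and $S\subseteq T$ implies $r(T)\le r(S)$.

Let $S$ be consistent. A sample $T$ is \textbf{neutral} for $S$ if $r(ST)=r(S)$. We say that $S$ has \textbf{width at most $D$} if every $\bx\in\X^{D+1}$ has a labeling that is not neutral for $S$. We say that $S$ is \textbf{stable} for $P$ if, for every $n$, $P^{\otimes n}$-almost every $T$ is neutral for $S$.
\end{defn}

Neutral samples are consistent. Neutrality depends only on the set of examples in $T$, and passes to subsamples.

\begin{lem}\label{lem:rank}
If $\H$ has no infinite $\bk$-tree, there are a rank function $r$ and a universally measurable map $w$ with values in $\{k_t-1:t\ge1\}$ such that each consistent $S$ has width at most $w(S)$.
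\end{lem}

\begin{proof}
For $t\ge1$, let $A_t^0$ be the set of consistent samples, and define
\[
A_t^{\alpha+1}=\{S:\exists\,\bx\in\X^{k_t}\ \forall\,\by\in\{0,1\}^{k_t},\ S(\bx,\by)\in A_{t+1}^\alpha\},
\]
taking intersections at limit ordinals. By induction, these sets decrease in $\alpha$ and are closed downward under $\subseteq$. They are analytic for countable $\alpha$, since $A_t^0$ is the projection of a Borel set and each step uses only projections and countable intersections.

Consider the game in whose round $t$ the first player picks a point of $\X^{k_t}$ and the second player labels it. The second player wins if the sample ever becomes inconsistent. This winning set is coanalytic, and a winning strategy for the first player would be an infinite $\bk$-tree. So Theorem~\ref{thm:val} applies. By induction on $\alpha$, a position after $t-1$ rounds has value at least $\alpha$ exactly when its sample lies in $A_t^\alpha$. Hence $\varnothing\notin A_1^{\theta+1}$ for a countable ordinal $\theta$, and $A_1^{\theta+1}$ is empty by downward closure.

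For consistent $S$, let $r(S)$ be the largest $\alpha$ with $S\in\bigcap_tA_t^\alpha$. It exists because we took intersections at limits, and it is at most $\theta$. Let $t$ be the least index with $S\notin A_t^{r(S)+1}$, and put $w(S)=k_t-1$. Every $\bx\in\X^{k_t}$ then has a labeling with $S(\bx,\by)\notin A_{t+1}^{r(S)}$, so that $r(S(\bx,\by))<r(S)$. The level sets of $r$ and $w$ lie in the $\sigma$-field generated by the analytic sets, and are therefore universally measurable.
\end{proof}

\subsection{Ranks stabilize exponentially fast}

\begin{lem}\label{lem:stable}
Let $r$ be a rank function and let $P$ be realizable. There are $C,\gamma>0$ such that, for all $m$, the sample $S_m$ is stable with probability at least $1-Ce^{-\gamma m}$. For the rank function of Lemma~\ref{lem:rank}, we may require in addition that $S_m$ has width at most $D$, for a constant $D=D(P)\in\{k_t-1:t\ge1\}$.
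\end{lem}

\begin{proof}
A concept $h$ agrees with $S_m$ with probability at least $1-m\,\er(h)$, so $S_m$ is a.s.\ consistent. Let $\alpha$ be the least ordinal such that $\P\{r(S_s)=\alpha\}>0$ for some $s\ge1$, and fix such an $s$. As $r$ has countably many values, $r(S_m)\ge\alpha$ a.s.\ for all $m$. By Fubini's theorem, almost every $S_m$ therefore satisfies $r(S_mT)\ge\alpha$ for $P^{\otimes n}$-almost every $T$ and all $n\ge0$.

Call a sample $B$ of length $s$ good if $r(B)=\alpha$. In the setting of Lemma~\ref{lem:rank}, require also $w(B)=D$, where $D$ is chosen so that good samples still have positive probability. Call this probability $p$. With probability $1-(1-p)^{\lfloor m/s\rfloor}$, one of $\lfloor m/s\rfloor$ disjoint blocks $B$ of $S_m$ is good. On this event $r(S_mT)\le r(S_m)\le\alpha$ for all $T$, so a.s.\ $S_m$ is stable and has rank $\alpha$. Finally, $r(S_mT)\le r(BT)$, so every sample that is neutral for $S_m$ is neutral for $B$. Thus $S_m$ inherits the bound on the width of $B$.
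\end{proof}

\subsection{Prediction from neutral samples}

The next lemma adapts \cite[Lemma 5.8]{BHMvHY}. The predictor does not need to know $D$.

\begin{lem}\label{lem:oig}
For any rank function there is a universally measurable map $G(S,T,x)\in\{0,1\}$, which does not depend on the order of $T$, with the following property. If $S$ has width at most $D$ and $T=((x_i,y_i))_{i\le n+1}$ is neutral for $S$, then $G(S,T_{-i},x_i)\ne y_i$ for at most $D$ indices $i$. Here $T_{-i}$ is $T$ without its $i$th entry.
\end{lem}

\begin{proof}
Fix a Borel linear order on $\X$. For every $j$ and $F\subseteq\{0,1\}^j$, fix an orientation as in Theorem~\ref{thm:hlw}. Define $G(S,T,x)=0$ if $ST$ is inconsistent. Otherwise, if $x$ occurs in $T$, return its label. If it does not, list $x$ and the distinct points of $T$ in increasing order, and let $F$ be the set of labelings of this list that are neutral for $S$. If both labels of $x$ extend $T$ to a member of $F$, these two members form an edge, and we return the label of $x$ at its head. If one label does, return it, and if none does, return $0$. This procedure evaluates $r$ finitely many times, so it is universally measurable.

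Under the hypotheses of the lemma, an error at $i$ requires that $x_i$ occur only once. All such indices lead to the same set $F$, which has VC dimension at most $D$ and contains the true labeling $f$. Distinct errors correspond to distinct edges directed out of $f$, and there are at most $D$ of these.
\end{proof}

\section{The constant in the linear rate}

\subsection{The constant is at most the VCL dimension}

\begin{thm}\label{thm:upper}
If $\H$ has no infinite $\bk$-tree, there is a deterministic algorithm such that every realizable $P$ satisfies $\E[\er(\hat h_n)]\le D/n+O(n^{-2}\log^2n)$ for some $D\in\{k_t-1:t\ge1\}$. In particular, $\Lambda(\H)\le\vcl(\H)$ for every class.
\end{thm}

\begin{proof}
Use the rank function of Lemma~\ref{lem:rank}. Let $m=\lceil\log^2n\rceil$ and
\[
\hat h_n(x)=G(S_m,(Z_{m+1},\ldots,Z_n),x).
\]
Condition on $S_m$, and suppose that it is stable and has width at most $D$. Then $(Z_{m+1},\ldots,Z_{n+1})$ is exchangeable and a.s.\ neutral. By Lemma~\ref{lem:oig}, the probability of an error on $Z_{n+1}$ is at most $D/(n-m+1)$. Lemma~\ref{lem:stable} now gives
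\[
\E[\er(\hat h_n)]\le\frac D{n-m+1}+Ce^{-\gamma m}=\frac Dn+O\Big(\frac{\log^2n}{n^2}\Big).
\]
For the last claim, take $k_t\equiv\vcl(\H)+1$ when this is finite.
\end{proof}

\subsection{Poisson trees characterize the constant}

Theorem~\ref{thm:exact} is the combination of the next two results.

\begin{thm}\label{thm:lower}
If $\H$ has a Poisson tree of value $c>0$, then for every algorithm some realizable $P$ satisfies $\limsup_nn\,\E[\er(\hat h_n)]\ge c$. In particular, $\Lambda(\H)\ge\kappa(\H)$.
\end{thm}

\begin{proof}
Write $|\mu|$ for the total mass of $\mu$, and $\|\cdot\|$ for total variation distance. We construct a path in the tree, integers $1=n_0<n_1<\cdots$, and distributions $P_k$ supported on the examples of the first $k+1$ edges of the path. As $c>0$, some edge leaving the root has a nonzero label. Follow it, and normalize its label to get $P_0$.

At step $k\ge1$, let $M$ be the set of labels leaving the current node, and let $b=\max_{\mu\in M}|\mu|$. Choose $n=n_k>n_{k-1}$ so large that $b/n\le2^{-k}n_{k-1}^{-3}$ and $b^3/n\le1/k$. For $\mu\in M$, put
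\[
P^\mu=(1-|\mu|/n)P_{k-1}+\mu/n .
\]
Define a rule $\varphi$ as follows. If $|N|\le n$, complete $N$ by $n-|N|$ independent draws from $P_{k-1}$, put the result in uniformly random order, and let $\varphi(N,x)$ be the probability that the algorithm trained on it predicts $1$ at $x$. If $|N|>n$, let $\varphi(N,x)=0$.

Let $N'$ consist of a $\mathrm{Binomial}(n,|\mu|/n)$ number of independent draws from $\mu/|\mu|$. Completing $N'$ as above produces an i.i.d.\ sample from $P^\mu$. By Le Cam's Poisson approximation inequality, the laws of $N'$ and $N_\mu$ are within distance $|\mu|^2/n$. Hence, under $P^\mu$,
\[
n\,\E[\er(\hat h_n)]\ge\sum_{(x,y)}\mu\{(x,y)\}\,\E|\varphi(N',x)-y|\ge L(\mu,\varphi)-\frac1k .
\]
The rule $\varphi$ does not depend on $\mu$, so some $\mu\in M$ has $L(\mu,\varphi)\ge c$. Follow its edge and set $P_k=P^\mu$.

Since $\|P_k-P_{k-1}\|\le2^{-k}n_{k-1}^{-3}$, the $P_k$ converge to a distribution $P$ with $\|P-P_k\|\le n_k^{-3}$. The support of each $P_k$ is consistent, so $P$ is realizable. The expected error at time $n_k$ is the probability of an event involving $n_k+1$ examples. So under $P$,
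\[
n_k\,\E[\er(\hat h_{n_k})]\ge c-\frac1k-\frac{n_k(n_k+1)}{n_k^3}\longrightarrow c .\qedhere
\]
\end{proof}

\begin{thm}
If $\X$ is countable and $\H$ has no Poisson tree of value $c$, then some algorithm satisfies $\limsup_nn\,\E[\er(\hat h_n)]\le c$ for every realizable $P$.
\end{thm}

\begin{proof}
We first construct a rank function. Let $A^0$ be the set of consistent samples. Let $A^{\alpha+1}$ consist of those $S\in A^\alpha$ for which some finite nonempty $M$ satisfies $v(M)\ge c$ and $S\,\supp(\mu)\in A^\alpha$ for all $\mu\in M$. Take intersections at limits. These sets are closed downward under $\subseteq$, so the order in which a support is listed is irrelevant. As there are countably many samples, $A^{\theta+1}=A^\theta$ for some countable $\theta$. If $A^\theta$ were nonempty, we could start from $\varnothing\in A^\theta$ and grow a Poisson tree of value $c$ whose paths stay in $A^\theta$. Thus $A^\theta$ is empty, and $r(S)=\max\{\alpha:S\in A^\alpha\}$ for consistent $S$ defines a rank function.

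Fix a consistent $S$, and let $\mathcal M_S$ be the set of finitely supported measures whose support is neutral for $S$. Since $S\notin A^{r(S)+1}$, every finite nonempty $M\subseteq\mathcal M_S$ has $v(M)<c$. So the sets $\{\varphi:L(\mu,\varphi)\le c\}$, $\mu\in\mathcal M_S$, have the finite intersection property. The space of rules is compact in the product topology. Each $L(\mu,\cdot)$ is continuous, being a uniformly convergent sum of continuous functions. Hence one rule $\varphi_S$ satisfies $L(\mu,\varphi_S)\le c$ for all $\mu\in\mathcal M_S$.

Suppose $S$ is stable for $P$. Any finite sequence of atoms of $P$ has positive probability, and is therefore neutral. So for $t>0$, each restriction $\mu$ of $tP$ to a finite set lies in $\mathcal M_S$. As the finite sets increase to the whole space, $\mu\to tP$ and the law of $N_\mu$ tends to that of $N_{tP}$, both in total variation. It follows that
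\begin{equation}\label{eq:poisson}
L(tP,\varphi_S)\le c\qquad\text{for all }t>0 .
\end{equation}

For large $n$, the algorithm sets $m=\lceil n^{2/3}\rceil$ and $t=n-2m$, and draws $J\sim\mathrm{Poisson}(t)$. Let $N=\{Z_{m+1},\ldots,Z_{m+J}\}$, which has the law of $N_{tP}$ and is independent of $S_m$. If $J\le n-m$ and $S_m$ is consistent, the algorithm predicts $1$ at $x$ when an independent uniform variable is below $\varphi_{S_m}(N,x)$. Otherwise it predicts $0$. This is measurable because $\X$ is countable. By \eqref{eq:poisson} and Lemma~\ref{lem:stable},
\[
\E[\er(\hat h_n)]\le\frac ct+\P\{J>t+m\}+Ce^{-\gamma m}.
\]
The middle term is at most $e^{-m^2/(2(t+m))}\le e^{-n^{1/3}/2}$, and $t/n\to1$.
\end{proof}

\subsection{Constructing Poisson trees}

It remains to bound $\kappa$ from below. We begin by showing that a long chain of thresholds has value nearly $1$.

\begin{lem}\label{lem:ramsey}
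For every $c<1$ there is $K$ with the following property. For any distinct $x_1,\ldots,x_K\in\X$ there is a finite set $M$ with $v(M)\ge c$, each member of which is supported within $\{(x_i,\mathbf 1_{i\ge j}):i\le K\}$ for some $j\le K$.
\end{lem}

\begin{proof}
Fix $\lambda>0$ and positive integers $Q$ and $B\le s$. For $I\subseteq\{1,\ldots,K\}$ of size $2s$, let $\mu_I$ give mass $\lambda/s$ to $(x_i,0)$ for each $i$ in the lower half of $I$, and to $(x_i,1)$ for each $i$ in the upper half. Let $M$ be the set of all $\mu_I$.

Fix a rule $\varphi$. For $0\le a,b<B$, associate with each set $\{i_1<\cdots<i_{a+b+1}\}$ the pair
\[
N=\{(x_{i_l},0):l\le a\}\cup\{(x_{i_l},1):l>a+1\},\qquad x=x_{i_{a+1}},
\]
and colour the set by one of the intervals $[\frac q Q,\frac{q+1}Q]$, $0\le q<Q$, that contains $\varphi(N,x)$. If $K$ is large in terms of $Q,B,s$, then $B^2$ applications of Ramsey's theorem give a set $I$ of size $2s$ on which each of these colourings is constant. Denote the colours by $[\theta_{ab},\theta_{ab}+\frac1Q]$.

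Under $\mu_I$, the multiset $N_{\mu_I}$ equals any given set of $a+b$ distinct examples of the support with probability $e^{-2\lambda}(\lambda/s)^{a+b}$. A subset of $I$ with $a+1$ indices in the lower half and $b$ in the upper half gives a term of $L(\mu_I,\varphi)$ in which $x$ has label $0$, with loss at least $\theta_{ab}$. A subset with $a$ and $b+1$ indices in the two halves gives a term in which $x$ has label $1$, with loss at least $1-\theta_{ab}-\frac1Q$. All these terms are distinct, so
\[
v(M)\ge\Big(1-\frac1Q\Big)\sum_{a,b<B}e^{-2\lambda}\Big(\frac\lambda s\Big)^{a+b+1}\min\bigg\{\binom s{a+1}\binom sb,\binom sa\binom s{b+1}\bigg\}.
\]
As $s\to\infty$ and then $B,Q\to\infty$, the right-hand side tends to $\E[\lambda/(1+\max\{J,J'\})]$, where $J,J'$ are independent $\mathrm{Poisson}(\lambda)$ variables. The ratio in this expectation tends to $1$ in probability as $\lambda\to\infty$. So the expectation exceeds $c$ for large $\lambda$.
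\end{proof}

\begin{prop}\label{prop:kappa}
If $\vcl(\H)\ge1$, then $\kappa(\H)\ge\max\{1,\vcl(\H)/(2e)\}$.
\end{prop}

\begin{proof}
Take an infinite tree with $k_t\equiv d$. At a node with points $x_1,\ldots,x_d$, label the edge $\by$ by $\sum_i\delta_{(x_i,y_i)}$. Let $\by$ be uniformly random. With probability $1/e$ the point $x_i$ is not observed, and then $y_i$ is independent of the observations. Every rule therefore has average loss at least $d/(2e)$, so $\kappa(\H)\ge d/(2e)$.

To prove $\kappa(\H)\ge1$, let $\H_S$ be the class of concepts that agree with $S$. Call $S$ \emph{live} if $\H_S$ has an infinite Littlestone tree. The empty sample is live, live samples are consistent, and subsamples of live samples are live.

We claim that if $S$ is live and $x\in\X$, then $S(x,0)$ or $S(x,1)$ is live. Otherwise, Theorem~\ref{thm:online} gives strategies for $\H_{S(x,0)}$ and $\H_{S(x,1)}$. Follow the first as long as the data agree with a member of $\H_{S(x,0)}$, and the second from then on. This strategy makes finitely many mistakes on every sequence whose prefixes agree with members of $\H_S$, contradicting the same theorem.

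Now fix $c<1$, the corresponding $K$ of Lemma~\ref{lem:ramsey}, and a live $S$. Let $V$ be the set of points in the first $\ell$ levels of an infinite Littlestone tree for $\H_S$. Let $F$ be the class of labelings $f$ of $V$ such that $S$ followed by the graph of $f$ is live. Appending a path of length $\ell$ to $S$ gives a live sample, and by the claim, the path extends to a member of $F$. Hence $F$ has a Littlestone tree of depth $\ell$. For large $\ell$, Theorem~\ref{thm:shelah} gives $x_1,\ldots,x_K\in V$ and $f_1,\ldots,f_K\in F$ with $f_j(x_i)=\mathbf 1_{i\ge j}$. Lemma~\ref{lem:ramsey} then gives a set $M$ with $v(M)\ge c$ such that $S\,\supp(\mu)$ is live for all $\mu\in M$. Repeating this step, starting from the empty sample, produces a Poisson tree of value $c$.
\end{proof}

We close with the property of $v$ that was used for halfspaces.

\begin{lem}\label{lem:sum}
Let $M_1+\cdots+M_d=\{\mu_1+\cdots+\mu_d:\mu_i\in M_i\}$. Then $v(M_1+\cdots+M_d)\ge\sum_iv(M_i)$.
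\end{lem}

\begin{proof}
The rules form a convex set on which $L(\mu,\cdot)$ is affine. By the minimax theorem, there is a random $\mu_i\in M_i$ with $\E L(\mu_i,\varphi)\ge v(M_i)$ for every $\varphi$. Take the pairs $(\mu_i,N_{\mu_i})$ independent. Given the $\mu_i$, the multiset $\sum_iN_{\mu_i}$ has the law of $N_{\sum_i\mu_i}$. For a rule $\varphi$, define $\varphi_i(N,x)=\E\varphi(N+\sum_{j\ne i}N_{\mu_j},x)$. Then $\E L(\sum_i\mu_i,\varphi)=\sum_i\E L(\mu_i,\varphi_i)\ge\sum_iv(M_i)$.
\end{proof}

\section{Lower bounds at all sample sizes}

\subsection{Littlestone trees force a linear error}\label{sec:branch}

\begin{thm}\label{thm:alllin}
If $\H$ has an infinite Littlestone tree, then for every algorithm some realizable $P$ satisfies $\liminf_nn\,\E[\er(\hat h_n)]\ge\frac12$.
\end{thm}

The following construction will be used again in Section~\ref{sec:as}. Let $\by=(y_1,y_2,\ldots)$ be independent fair bits, and let $x_i$ be the point at level $i$ of the branch $\by$. Thus $x_i$ is determined by $y_1,\ldots,y_{i-1}$. Given $1=q_1>q_2>\cdots\to0$, put
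\[
p_i=q_i-q_{i+1},\qquad P_\by=\sum_{i\ge1}p_i\,\delta_{(x_i,y_i)} .
\]
Finite parts of the branch are consistent, so $P_\by$ is realizable. We generate the data as $Z_j=(x_{\tau_j},y_{\tau_j})$, where the $\tau_j$ are i.i.d., independent of $\by$, and $\P\{\tau_j\ge i\}=q_i$.

\begin{proof}[Proof of Theorem~\ref{thm:alllin}]
Take $q_i=1/i$ and fix $n$. For $i\ge2$, define
\[
a_i=p_i(1-q_i)^n,\qquad \xi_i=\P\{\hat h_n(x_i)\ne y_i\mid\by,\ \tau_1,\ldots,\tau_n<i\}.
\]
Then $\E[\er(\hat h_n)\mid\by]\ge\sum_ia_i\xi_i$. The variable $\xi_i\in[0,1]$ depends only on $y_1,\ldots,y_i$, and flipping $y_i$ replaces it by $1-\xi_i$. So the $\xi_i-\frac12$ are martingale differences.

Comparison with $\int_0^1(1-u)^n\,du$ gives $\sum_ia_i\le1/n$. Also $a_i\le i^{-2}e^{-n/i}\le n^{-2}$, so $\sum_ia_i^2\le n^{-3}$. In the other direction, $p_i=\frac{i-1}{i+1}p_{i-1}$, so for $l=\lceil\sqrt n\rceil$,
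\[
\sum_{i>l}a_i\ge\frac l{l+2}\sum_{i>l}p_{i-1}(1-q_i)^n\ge\frac l{l+2}\int_0^{1/l}(1-u)^n\,du=\frac{1-o(1)}n .
\]
By the Azuma--Hoeffding inequality,
\[
\P\Big\{\sum_ia_i(\xi_i-\tfrac12)<-n^{-5/4}\Big\}\le e^{-2\sqrt n}.
\]
This is summable in $n$. By the Borel--Cantelli lemma, $P_\by$ has the required property for almost every $\by$.
\end{proof}

\subsection{VCL trees force an extra logarithm}

\begin{thm}\label{thm:allvcl}
If $\H$ has an infinite VCL tree, then for every algorithm and every $R(n)\to0$, one realizable $P$ satisfies the conclusions of both Theorem~\ref{thm:main}(c) and Theorem~\ref{thm:lil}(c).
\end{thm}

\begin{proof}
We choose the masses first. Let $q_1=1$ and $q_2=\frac18$. For $k\ge2$, set
\[
n_k=\big\lceil(1-\tfrac1k)\,q_k^{-1}\log q_k^{-1}\big\rceil,
\]
choose $m_k\ge n_k$ with $R(m_k)\le q_k/10$, and let $q_{k+1}=\min\{q_k^{k+1},2^{-k}/m_k\}$. Since $n_{k+1}\ge1/q_{k+1}$, we have $n_k\le m_k<n_{k+1}$. Put $p_k=q_k-q_{k+1}$, so that $p_k\sim q_k$.

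Let $s_1<s_2<\cdots$ be integers to be chosen below, and let $\by$ be a uniformly random branch of the VCL tree. By \emph{stage $k$} we mean the $s_k$ labelled examples at level $s_k$ of this branch. Let $P_\by$ spread mass $p_k$ uniformly over stage $k$, for each $k$. This distribution is realizable. We generate each $Z_j$ by choosing a stage and a position within it, independently of $\by$.

For $n\le n_{k+1}$, let $E_{k,n}$ be the event that the first $n$ examples come from stages at most $k$. It is independent of $\by$ and has probability $(1-q_{k+1})^n$. Let $F_{k,n}\subseteq E_{k,n}$ be the event that, in addition, $\hat h_n$ misclassifies fewer than $(\frac12-\frac1k)s_k$ examples of stage $k$. Condition on $U$, the sampled stages and positions, the branch above level $s_k$, and the labels at the sampled positions of stage $k$. On $E_{k,n}$, this determines $\hat h_n$ and the points of stage $k$, while at least $s_k-n_{k+1}$ of their labels remain independent fair bits. Hence
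\[
\P(F_{k,n})\le\P\big\{\mathrm{Binomial}(s_k-n_{k+1},\tfrac12)<(\tfrac12-\tfrac1k)s_k\big\},
\]
which tends to $0$ as $s_k\to\infty$. Choose $s_k$ so that $\sum_{n\le n_{k+1}}\P(F_{k,n})\le4^{-k}(1-q_{k+1})^{n_{k+1}}$. By Markov's inequality and the Borel--Cantelli lemma, almost every $\by$ satisfies $\P(F_{k,n}\mid\by)\le2^{-k}(1-q_{k+1})^n$ for all large $k$ and all $n\le n_{k+1}$. Fix such a branch and let $P=P_\by$. For these $k$ and $n$,
\begin{equation}\label{eq:stage}
\P\big\{\er(\hat h_n)\ge(\tfrac12-\tfrac1k)p_k\big\}\ge(1-2^{-k})(1-q_{k+1})^n .
\end{equation}

At $n=m_k$, the right-hand side is at least $1-2^{1-k}$, and $(\frac12-\frac1k)p_k\ge2R(m_k)$ for large $k$. Thus $\E[\er(\hat h_{m_k})]\ge R(m_k)$ for all large $k$, and almost surely $\er(\hat h_{m_k})\ge R(m_k)$ for all large $k$.

Finally, uniformly in $n_k\le n\le n_{k+1}$, \eqref{eq:stage} gives
\[
\frac n{\log n}\,\E[\er(\hat h_n)]\ge(\tfrac12-o(1))f_k(n),\qquad f_k(n):=q_k(1-q_{k+1})^n\frac n{\log n}.
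\]
The function $\log f_k$ is concave on $[6,\infty)$, so it suffices to check the two endpoints. We have $n_k/\log n_k\sim1/q_k$ and $n_kq_{k+1}\le2^{-k}$, so $f_k(n_k)\to1$. Also $(1-q_{k+1})^{n_{k+1}}\sim q_{k+1}^{1-1/(k+1)}$, so $f_k(n_{k+1})\sim q_k\,q_{k+1}^{-1/(k+1)}\ge1$.
\end{proof}

\section{Almost sure rates}\label{sec:as}

\subsection{The iterated logarithm is achievable}

To obtain the constant $1$, we must use almost all the data to certify the output. We therefore train several predictors on small random subsamples and validate each on the rest. The key is that one of them validates well, with high probability, for every fixed neutral data set.

\begin{thm}\label{thm:lilup}
If $\H$ has no infinite VCL tree, some algorithm satisfies $\limsup_nn\,\er(\hat h_n)/\log\log n\le1$ a.s.\ for every realizable $P$.
\end{thm}

\begin{proof}
Use the rank function of Lemma~\ref{lem:rank} with $k_t=t$. The algorithm changes its output only at the times $n_j=\lceil e^{j/\log j}\rceil$, for large $j$. Since $n_{j+1}/n_j\to1$ and $\log\log n_j\sim\log j$, it suffices to show that
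\begin{equation}\label{eq:summable}
\sum_j\P\{\er(\hat h_{n_j})>(1+\delta)(\log j)/n_j\}<\infty\qquad\text{for every }\delta>0 .
\end{equation}

At time $n=n_j$, put $\ell=\log j$, $m=\lceil n/\sqrt\ell\rceil$ and $K=\lceil2\ell\rceil$. Draw independent uniformly random $m$-element subsets $I_1,\ldots,I_K$ of $\{m+1,\ldots,n\}$. Let
\[
g_i=G(S_m,(Z_l)_{l\in I_i},\cdot\,),
\]
and let $e_i$ be the number of errors of $g_i$ on the $n-2m$ examples $Z_l$ with $m<l\le n$ and $l\notin I_i$. Output the first $g_i$ that minimizes $e_i$.

Let $D$ be as in Lemma~\ref{lem:stable}. Except with probability $Ce^{-\gamma m}$, the sample $S_m$ has width at most $D$ and $(Z_{m+1},\ldots,Z_n)$ is neutral for it. Condition on such data. Choosing $I_i$ and then a uniform index outside it is the same as choosing a uniform set of $m+1$ indices and leaving out a uniform member. By Lemma~\ref{lem:oig}, the conditional mean of $e_i$ is therefore at most $(n-2m)D/(m+1)\le D\sqrt\ell$. The $e_i$ are conditionally independent, so Markov's inequality gives
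\[
\P\{\min_ie_i>2D\sqrt\ell\}\le Ce^{-\gamma m}+2^{-K}.
\]
Both terms are summable in $j$, the second because $2\log2>1$.

Now condition instead on $S_m$, $I_i$ and $(Z_l)_{l\in I_i}$. Then $e_i$ is $\mathrm{Binomial}(n-2m,\er(g_i))$. If $\er(g_i)>\varepsilon:=(1+\delta)\ell/n$, Markov's inequality applied to $\ell^{-e_i}$ bounds the conditional probability of $e_i\le2D\sqrt\ell$ by
\[
\exp\big(2D\sqrt\ell\log\ell-(1-\tfrac1\ell)\,\varepsilon\,(n-2m)\big)=j^{-1-\delta+o(1)} .
\]
This remains summable after a union bound over $i\le K$. If the output has error greater than $\varepsilon$, then either $\min_ie_i>2D\sqrt\ell$, or some $i$ has $\er(g_i)>\varepsilon$ and $e_i\le2D\sqrt\ell$. This proves \eqref{eq:summable}.
\end{proof}

\subsection{The iterated logarithm is unavoidable}

\begin{thm}\label{thm:lillow}
If $\H$ has an infinite Littlestone tree, then for every algorithm some realizable $P$ satisfies $\limsup_nn\,\er(\hat h_n)/\log\log n\ge1$ a.s.
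\end{thm}

\begin{proof}
Use the construction of Section~\ref{sec:branch} with $q_i=(i!)^{-2}$, and let $n_i=\lfloor(i!)^2\log i\rfloor$. For $i\ge2$, the events $\{\tau_j<i\text{ for all }n_{i-1}<j\le n_i\}$ are independent, with probabilities at least $(1-q_i)^{n_i}\sim1/i$. So infinitely many of them occur a.s. On the other hand,
\[
\P\{\tau_j\ge i\text{ for some }j\le n_{i-1}\}\le n_{i-1}q_i\le i^{-2}\log i
\]
is summable. Hence the set $\mathcal I=\{i\ge2:\tau_1,\ldots,\tau_{n_i}<i\}$ is a.s.\ infinite.

Condition on $U$ and all the $\tau_j$. For $i\in\mathcal I$, the prediction $\hat h_{n_i}(x_i)$ is a function of $y_1,\ldots,y_{i-1}$. The events $\{\hat h_{n_i}(x_i)\ne y_i\}$, $i\in\mathcal I$, are therefore independent with probability $\frac12$ each, and infinitely many occur a.s. Whenever one occurs,
\[
\er(\hat h_{n_i})\ge p_i\sim\frac{\log i}{n_i}\sim\frac{\log\log n_i}{n_i}.
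\]
By Fubini's theorem, $P_\by$ has the required property for almost every $\by$.
\end{proof}

\subsection{Summary}

We can now assemble the two trichotomies.

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:lil}]
Theorem~\ref{thm:main}(a) is \cite[Theorem 4.1]{BHMvHY}. For Theorem~\ref{thm:lil}(a), take $k_t\equiv1$, so that $D=0$. By Lemmas~\ref{lem:stable} and \ref{lem:oig}, the classifier $G(S_n,\varnothing,\cdot)$ has zero error except with probability $Ce^{-\gamma n}$, which is summable. (This also follows from the proof of \cite[Corollary 4.5]{BHMvHY}.)

The upper bounds in Theorem~\ref{thm:main}(b) follow from Theorem~\ref{thm:upper}, with $k_t\equiv d+1$ if $d<\infty$ and $k_t=t$ otherwise. The lower bounds follow from Theorem~\ref{thm:lower}, Proposition~\ref{prop:kappa} and Theorem~\ref{thm:alllin}. Theorem~\ref{thm:lil}(b) combines Theorems~\ref{thm:lilup} and \ref{thm:lillow}. Both parts (c) are Theorem~\ref{thm:allvcl}.
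\end{proof}

\appendix

\section{Mathematical background}

Apart from textbook facts, the proofs above use the following four results.

\subsection{Infinite games}

\begin{thm}[{\cite[Definition B.5, Lemmas B.7 and B.10]{BHMvHY}}]\label{thm:val}
Consider a game in whose round $t$ the first player picks an element of a Polish space $\X_t$, and the second player an element of a countable set $\mathcal Y_t$. Suppose that the winning set of the second player is coanalytic, that each of her wins is certified by a finite prefix, and that the first player has no winning strategy. Then each finite position $\mathbf v$ has a value $\mathrm{val}(\mathbf v)$, which is $-1$, an ordinal, or a symbol above all ordinals, such that:
\begin{enumerate}[\rm(i)]
\item $\mathrm{val}(\mathbf v)\ge0$ if and only if some continuation of $\mathbf v$ is won by the first player;
\item for every ordinal $\alpha$, $\mathrm{val}(\mathbf v)>\alpha$ if and only if some $x$ satisfies $\mathrm{val}(\mathbf v,x,y)\ge\alpha$ for all $y$;
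\item $\mathrm{val}(\varnothing)<\omega_1$.
\end{enumerate}
\end{thm}

\begin{thm}[{\cite[Theorem 3.1]{BHMvHY}}]\label{thm:online}
A class has no infinite Littlestone tree if and only if some online prediction strategy makes finitely many mistakes on every sequence of examples all of whose prefixes agree with members of the class.
\end{thm}

\subsection{Finite combinatorics}

\begin{thm}[{\cite[Section 2]{HLW}}]\label{thm:hlw}
Let $F\subseteq\{0,1\}^j$, and join two members of $F$ by an edge if they differ in exactly one coordinate. The edges can be oriented so that every out-degree is at most the VC dimension of $F$.
\end{thm}

\begin{thm}[{Shelah; see \cite[Theorem 3]{ALMM}}]\label{thm:shelah}
For every $K$ there is $\ell$ such that any class with a Littlestone tree of depth $\ell$ contains functions $f_1,\ldots,f_K$ satisfying $f_j(x_i)=\mathbf 1_{i\ge j}$ for some points $x_1,\ldots,x_K$.
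\end{thm}

\end{document}
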